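# The radius of highly robust weak efficiency of multi-objective linear programs with random objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much objective uncertainty a multi-objective linear program can typically absorb before it loses all its highly robust weakly efficient solutions. We consider ball uncertainty and robust feasible sets that are polytopes with at most $N$ vertices, in any dimension. For $m$ independent standard Gaussian objectives, we determine the least expected radius of highly robust weak efficiency over all such polytopes, up to absolute constants and for all $m$ and $N$. It is of order $\sqrt m\,N^{-1/m}$ when $N\ge(m\log^3 2m)^{m/2}$. As $N\to\infty$, it changes from vanishing to being bounded away from zero at $m\sim 2\log N/\log\log N$. For fixed $m$, the order $N^{-1/m}$ remains valid, and optimal, for arbitrary bounded objectives subject to Gaussian noise of fixed size.

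**Keywords.** Robust optimization. Multi-objective optimization. Highly robust solutions. Sharp efficiency. Smoothed analysis.

## 1 Introduction

A feasible point of an uncertain multi-objective program is *highly robust* if it remains a solution in every scenario [14]. Such points need not exist. Goberna, Jeyakumar, Li and Vicente-Pérez [12] measured the room left for them by the *radius of highly robust weak efficiency*, the supremum of the sizes of the objective uncertainty sets for which one exists. Under ball uncertainty, they identified this radius with the supremum of the sharpness moduli of the feasible points. Related radii and characterizations appear in [6, 9, 11, 17].

These results concern a given instance, and the radius can be zero even for two objectives on a square [12, Example 15]. They do not say what value to expect. Adding an objective can only increase the radius, whereas a feasible set with many vertices can make it small. So we ask:

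*How much robustness do $m$ typical objectives guarantee on an arbitrary polytope with $N$ vertices, and how many objectives are needed for a radius that does not deteriorate with $N$?*

The closest probabilistic results treat one objective. Beier and Vöcking [4] bounded the optimality gap of binary programs with random costs. Friedlander, Kubal, Plan and Scott [8] studied the exact regularization of linear programs with Gaussian costs, and Friedlander [7] obtained smoothed bounds for the stability radius over 0/1 polytopes. Smoothed analysis with several objectives has concentrated on the number of Pareto optima [18]. We know of no earlier estimate of the radius in terms of $m$ and $N$. Certificates based on the stability of one scalarization, such as [12, Corollaries 13 and 14], cannot guarantee more than order $1/N$ for fixed $m$ (see Example 6).

To state the answer, let $\rho(m,N)$ be the infimum of the expected radius, for $m$ independent standard Gaussian objectives, over all polytopes with between $2$ and $N$ vertices. We prove that $\rho(m,N)$ is within absolute constant factors of

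$$\Phi(m,N):=\min_{k\in[1,m]}\Big\{\sqrt k\,N^{-1/k}+\varphi(k/m)\Big\},\qquad \varphi(t):=(1-t)\sqrt{\frac{\log(e/t)}{\log(e/(1-t))}},\tag{1}$$

where $\varphi(1):=0$. The contributions are organized as follows.

- In Section 3, we prove a lower bound of order $N^{-1/m}$ for bounded objectives with Gaussian noise. Its constant depends polynomially on $m$, the noise level and the failure probability, and not on the dimension.
- In Section 4, we prove the lower bound $\Phi(m,N)$ for standard Gaussian objectives, with a constant depending only on the failure probability.
- In Section 5, we construct polytopes attaining this bound. We deduce the threshold $2\log N/\log\log N$ for the number of objectives.

Some ideas are borrowed. The translation of optimality cones in Lemma 3(iii) comes from [8], and Gaussian vectors conditioned on normal cones are also used in [16]. The mean squared distance to a cone serves as an effective dimension, as in [1]. The principle that volume controls random sections goes back to the volume ratio theorem [22]. Here the dimension is unrestricted and the multipliers must lie in a simplex, so we combine an entropy inequality with Gordon's comparison theorem instead.

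## 2 Preliminaries: radius and sharpness modulus

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_n$ for its unit ball, $\Delta_m$ for the unit simplex of $\mathbb R^m$ and $1_m$ for the vector of ones. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide positive constants that depend only on their subscripts, if any.

A random vector or matrix is *standard* if its entries are independent $\mathcal N(0,1)$ variables. The law of a standard vector $h$ is $\gamma$, and $w(S):=\mathbb E\sup_{x\in S}h^\top x$.

For $N\ge2$, let $\mathcal P_N$ be the class of polytopes, in all dimensions, with at least $2$ and at most $N$ vertices. We take $X\in\mathcal P_N$, $X\subset\mathbb R^n$, as the robust feasible set. Given an $m\times n$ matrix $C$ with rows $c_1^\top,\dots,c_m^\top$, consider

$$(LP_u)\qquad \operatorname*{V-min}_{x\in X}\ \big((c_1+u_1)^\top x,\dots,(c_m+u_m)^\top x\big).$$

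A point of $X$ is *weakly efficient* if no point of $X$ is strictly better in every objective.

**Definition 1 (Radius under ball uncertainty [12])** *The radius $\delta(X,C)$ is the supremum of those $\beta\ge0$ for which some point of $X$ is weakly efficient for $(LP_u)$ for all $u_1,\dots,u_m\in\beta\mathbb B_n$.*

Let $D(X,x):=\mathbb R_+(X-x)$ be the cone of feasible directions, and put

$$M(d):=\max_i c_i^\top d,\qquad \kappa(x):=\min\{M(d):d\in D(X,x),\ \|d\|=1\}.$$

By [12, Corollary 4], $\delta(X,C)$ is the supremum of the positive values of the sharpness modulus $\kappa$, and it is zero if there are none. A minimizer of $c_1^\top x$ has $\kappa\ge0$. Also, $D(X,v)\subseteq D(X,x)$ for each vertex $v$ of the smallest face containing $x$. Hence

$$\delta(X,C)=\max\{\kappa(v):v\text{ is a vertex of }X\}.\tag{2}$$

Replacing $X$ by $X\times\{0\}$ and adding columns to $C$ does not change (2). We therefore assume $n\ge m$ when proving lower bounds.

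The *optimality cone* of a vertex $v$ is $K_v:=\{y:y^\top d\ge0\ \ \forall d\in D(X,v)\}$. These cones have nonempty interior and partition $\mathbb R^n$ up to a null set.

**A decomposition of the objectives.** Let $e_1$ be the first coordinate vector of $\mathbb R^m$, and put

$$\lambda:=\tfrac12e_1+\tfrac1{2m}1_m,\qquad g:=C^\top\lambda/\|\lambda\|,\qquad H:=C-\lambda g^\top/\|\lambda\|.$$

Then $\lambda\in\Delta_m$ and $\|\lambda\|\ge1/2$. If $C-\mathbb EC$ is standard, then $g$ and $H$ are independent, $g-\mathbb Eg$ is standard, and $H-\mathbb EH$ is standard as an operator into the $(m-1)$-dimensional space $\lambda^\perp$. Define

$$U:=\{\nu\in\mathbb R^m:\nu_1=0,\ 1_m^\top\nu=0,\ \nu_i\ge-1/m\ \ \forall i\},\qquad U_\tau:=U\cap\tau\mathbb B_m.$$

**Lemma 2 (Scalarization inequalities)** *If $g\in K_v$, $d\in D(X,v)$ and $\nu\in U$, then*

$$0\le g^\top d\le2M(d),\qquad g^\top d+\nu^\top Hd\le2M(d),\qquad\|Hd\|\le4mM(d).$$

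**Proof.** Since $\nu\in\lambda^\perp$ and $\lambda+\nu/2\in\Delta_m$, we have $2M(d)\ge2\|\lambda\|g^\top d+\nu^\top Hd$. This proves the first two claims, as $0\in U$. For $x=Cd$ we have $\lambda^\top x\ge0$, so $\sum_i\lambda_i|x_i|\le2\sum_i\lambda_i(x_i)_+\le2M(d)$. Thus $\|Hd\|\le\|x\|_1\le4mM(d)$. ∎

**Known facts.** Besides Gaussian integration by parts and the Gaussian Poincaré inequality, we use the following results. In them $h,\xi,\zeta,\Gamma$ are independent and standard, $\zeta$ is scalar, and $\Gamma$ has $\ell$ rows.

**(G1)** (See [15].) If $f$ is $L$-Lipschitz and $t\ge0$, then $\mathbb P(f(h)\le\mathbb Ef(h)-t)\le e^{-t^2/(2L^2)}$. For bounded $S$, Chevet's inequality gives $\mathbb E\sup_{x\in S}\|\Gamma x\|\le w(S)+\sqrt\ell\sup_{x\in S}\|x\|$. Sudakov's inequality gives $w(\{x_1,\dots,x_q\})\gtrsim\sqrt{\log q}\,\min_{l\ne l'}\|x_l-x_{l'}\|$. The rows of a standard $m\times n$ matrix satisfy $\mathbb E\max_i\|c_i\|\le\sqrt n+\sqrt{2\log m}$.

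**(G2)** (Gordon [13].) Let $S$ be a compact set of unit vectors, $T$ a compact set, $f$ a continuous function and $t\in\mathbb R$. Then

$$\mathbb P\Big(\min_{d\in S}\max_{\nu\in T}\{f(d)+\nu^\top\Gamma d+\|\nu\|\zeta\}\le t\Big)\le\mathbb P\Big(\min_{d\in S}\max_{\nu\in T}\{f(d)+\|\nu\|h^\top d+\xi^\top\nu\}\le t\Big).$$

**(G3)** Let $\Gamma$ be square. For any fixed matrix $A$, the least singular value of $A+\Gamma$ is at most $t$ with probability at most $2.35\sqrt\ell\,t$ [19]. There is an absolute constant $a$ such that, for $j\le\ell/2$, the $j$-th smallest singular value of $\Gamma$ exceeds $aj/\sqrt\ell$ with probability at most $ae^{-j^2/a}$ [21].

**(G4)** A probability measure with a log-concave density with respect to $\gamma$ is the image of $\gamma$ under a $1$-Lipschitz gradient of a convex function [5]. The standard deviation of a non-negative log-concave random variable is at most its mean [3].

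**(G5)** (See [2].) If $y$ has density $f$ with respect to $\gamma$, put $\operatorname{Ent}(y):=\mathbb E\log f(y)$ and $I(y):=\mathbb E\|\nabla\log f(y)\|^2$. Let $f$ be bounded, let $h$ be independent of $y$, and set $y_\tau:=(y+\tau h)/\sqrt{1+\tau^2}$. De Bruijn's identity reads

$$\operatorname{Ent}(y)=\operatorname{Ent}(y_s)+\int_0^sI(y_\tau)\frac{\tau\,d\tau}{1+\tau^2}.$$

Moreover, Gaussian laws minimize $\operatorname{Ent}$ for given mean and covariance. So $2\operatorname{Ent}(y)\ge\|\mathbb Ey\|^2+\sum_j(s_j^2-1-\log s_j^2)$, where the $s_j^2$ are the eigenvalues of the covariance matrix. Each summand is non-negative. Hence, if $m$ of these eigenvalues are at most $s^2$, then

$$\operatorname{Ent}(y)\ge\tfrac12\|\mathbb Ey\|^2+m\log(1/s)-m/2.\tag{3}$$

## 3 Bounds for the radius under smoothed objectives

We first show that the modulus of the vertex selected by $g$ is controlled by the $m$-th thinnest direction of its optimality cone. The remaining randomness $H$ compensates for the $m-1$ thinner directions.

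Fix a vertex $v$ and $g_0\in\mathbb R^n$. Let $p:=\gamma(K_v-g_0)$, and let $y$ have the law $\mathcal N(g_0,I_n)$ conditioned on $K_v$. Denote its mean by $z$, its covariance matrix by $\Sigma$, and the $m$-th smallest eigenvalue of $\Sigma$ by $\sigma^2$, with $\sigma>0$.

**Lemma 3 (Gaussian vectors conditioned on a cone)** *The following statements hold.*

*(i) $\Sigma\preceq I_n$, and $y$ can be coupled with a standard vector $h$ so that $\mathbb E\|h-(y-z)\|^2\le z^\top(z-g_0)$.*

*(ii) $\|\Sigma^{1/2}d\|\le z^\top d$ for all $d\in D(X,v)$.*

*(iii) $\mathbb P(y\in K_v+sz)\ge1-s\,z^\top(z-g_0)-s^2\|z\|^2/2$ for all $s\ge0$.*

*(iv) $\sigma\ge p^{1/m}\exp\big(\|z-g_0\|^2/(2m)-1/2\big)$.*

**Proof.** (i) By (G4), we may write $y-z=\Psi(h)$, where the Jacobian $J$ of $\Psi$ is symmetric and $0\preceq J\preceq I_n$ almost everywhere. The Poincaré inequality gives $\Sigma\preceq\mathbb EJ^2\preceq\mathbb EJ\preceq I_n$. Integration by parts gives $\mathbb E\,h^\top\Psi(h)=\mathbb E\operatorname{tr}J\ge\operatorname{tr}\Sigma$. Therefore $\mathbb E\|h-\Psi(h)\|^2\le n-\operatorname{tr}\Sigma$.

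As $K_v$ is a cone, $t^n\int_{K_v}e^{-\|tx-g_0\|^2/2}dx$ does not depend on $t>0$. Differentiating at $t=1$ yields $n=\mathbb E\,y^\top(y-g_0)=\operatorname{tr}\Sigma+z^\top(z-g_0)$.

(ii) Apply (G4) to the non-negative log-concave variable $y^\top d$.

(iii) Since $z\in K_v$, we have $K_v+sz\subseteq K_v$. A translation shows that the probability equals $\mathbb E\exp(-sz^\top(y-g_0)-s^2\|z\|^2/2)$. Now use $e^t\ge1+t$.

(iv) Apply (3) to $y-g_0$, for which $\operatorname{Ent}(y-g_0)=\log(1/p)$. ∎

**Proposition 4 (Modulus of the selected vertex)** *Suppose that $C-\mathbb EC$ is standard and that the rows of $\mathbb EC$ have norm at most $R$. Take $g_0=\mathbb Eg$ above, and put $B:=\sqrt m+\|z\|+2R$. Then, for $0<\theta<1$,*

$$\mathbb P\Big(\kappa(v)<\frac{\theta^3\sigma}{76\,mB^3}\ \Big|\ g\in K_v\Big)\le3\theta.$$

**Proof.** We have $\|g_0\|\le2R$, so $z^\top(z-g_0)\le B^2$. Let $F$ be spanned by eigenvectors of $\Sigma$ for its $m-1$ smallest eigenvalues, and let $Q$ be the orthogonal projector onto $F^\perp$. Put $Z:=\{d\in D(X,v):z^\top d\le1\}$. By Lemma 3(ii), every $d\in Z$ satisfies $\|\Sigma^{1/2}d\|\le1$, and hence $\|Qd\|\le1/\sigma$.

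With the coupling of Lemma 3(i), for all $d\in Z$,

$$\begin{aligned}-h^\top Qd&=(z-y)^\top d+(y-z)^\top(I_n-Q)d+(y-z-h)^\top Qd\\&\le1+\|\Sigma^{-1/2}(I_n-Q)(y-z)\|+\|y-z-h\|/\sigma.\end{aligned}$$

Taking expectations gives $w(QZ)\le1+\sqrt{m-1}+B/\sigma\le3B/\sigma$. The operator norm of $\mathbb EH$ is at most $\sqrt mR$, so Chevet's inequality gives $\mathbb E\sup_{d\in Z}\|HQd\|\le5\sqrt mB/\sigma$.

Conditionally on $g\in K_v$, each of the following events has probability at least $1-\theta$:

- $z^\top d\le(2B^2/\theta)\,g^\top d$ for all $d\in D(X,v)$, by Lemma 3(iii) with $s=\theta/(2B^2)$;
- $\|HQd\|\le5\sqrt mB\,z^\top d/(\theta\sigma)$ for all $d\in D(X,v)$, by Markov's inequality;
- $\|x\|\le(3\sqrt m/\theta)\|Hx\|$ for all $x\in F$, by (G3) applied to $H:F\to\lambda^\perp$.

When all three occur, Lemma 2 shows that each unit vector $d\in D(X,v)$ satisfies

$$1\le\|d-Qd\|+\|Qd\|\le\frac{3\sqrt m}{\theta}\|Hd\|+\frac{16mB}{\theta^2\sigma}z^\top d\le\frac{76\,mB^3}{\theta^3\sigma}M(d).\qquad∎$$

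**Theorem 5 (Lower bound for the radius: smoothed objectives)** *Let $X\in\mathcal P_N$, let the $m$ rows of $\overline C$ have norm at most $1$, and let $\Gamma$ be standard. For $0<\omega\le1$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$\delta(X,\overline C+\omega\Gamma)\gtrsim(\eta\omega)^4\,m^{-5/2}\,N^{-1/m}.$$

**Proof.** Apply Proposition 4 to $C=\overline C/\omega+\Gamma$, with $R=1/\omega$ and $\theta=\eta/4$. The cones with $p<\theta/N$ have total probability at most $\theta$. For any other cone, put $t:=\|z-g_0\|/\sqrt m$. Then $B\le5\sqrt mR(1+t)$, and Lemma 3(iv) gives

$$\frac{\sigma}{B^3}\gtrsim\frac{\theta N^{-1/m}}{m^{3/2}R^3}\cdot\frac{e^{t^2/2}}{(1+t)^3}\gtrsim\frac{\theta N^{-1/m}}{m^{3/2}R^3}.$$

The result follows from (2) and $\delta(X,\omega C)=\omega\,\delta(X,C)$. ∎

Proposition 10 will show that the dependence on $N$ is optimal. The next example shows that it is beyond the reach of scalar stability.

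**Example 6** The lower bound of [12, Corollary 13] is the distance from $C^\top\mu$ to the boundary of an optimality cone containing it, for some $\mu\in\Delta_m$. For a regular $N$-gon in $\mathbb R^2$, these cones have angle $2\pi/N$. That bound is then at most $(\pi/N)\max_i\|c_i\|$, for every $C$ and $\mu$. Theorem 5 gives order $N^{-1/2}$ on every polytope in $\mathcal P_N$ with just two objectives.

## 4 The sharp lower bound for Gaussian objectives

To remove all losses in $m$, we examine the optimality cone at every scale. The function $\psi(\tau)$ below can be thought of as the number of directions in which the cone is thinner than $\tau$.

**Lemma 7 (Entropy inequality for cones)** *Let $K$ be a closed convex cone, and let $A\subseteq K$ be a Borel set with $\gamma(A)>0$. Let $y$ have law $\gamma$ conditioned on $A$, and let $h$ be standard and independent of $y$. Then*

$$\psi(\tau):=\tau^{-2}\,\mathbb E\operatorname{dist}(y+\tau h,K)^2$$

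*is non-decreasing in $\tau>0$. With $y_s$ as in (G5), for every $s>0$,*

$$\log\frac1{\gamma(A)}\ge\int_0^s\frac{\psi(\tau)}{(1+\tau^2)^2}\frac{d\tau}{\tau}+\operatorname{Ent}(y_s).\tag{4}$$

*In particular, $\psi(\tau)\big(\log(1/\tau)-\tfrac12\big)\le\log(1/\gamma(A))$ for every $\tau>0$.*

**Proof.** The function $\tau\mapsto\operatorname{dist}(y+\tau h,K)$ is convex and vanishes at $0$. This proves the monotonicity.

Put $r:=(1+\tau^2)^{-1/2}$. The density of $y_\tau$ with respect to $\gamma$ is

$$f_\tau(x)=\text{const}\cdot\int_A\exp\Big(-\frac{\|a-rx\|^2}{2(1-r^2)}\Big)\,da.$$

Hence $\nabla\log f_\tau(x)=r(\bar a-rx)/(1-r^2)$, where $\bar a$ is a weighted average of points of $A$ and so belongs to $K$. It follows that

$$\|\nabla\log f_\tau(x)\|\ge\frac{r^2}{1-r^2}\operatorname{dist}(x,K)=\tau^{-2}\operatorname{dist}(x,K).$$

Thus $I(y_\tau)\ge\psi(\tau)/(\tau^2(1+\tau^2))$, and (G5) gives (4). The last claim follows from monotonicity, $\operatorname{Ent}\ge0$ and

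$$\int_\tau^\infty\frac{ds}{s(1+s^2)^2}=\frac12\log(1+\tau^{-2})-\frac1{2(1+\tau^2)}\ge\log\frac1\tau-\frac12.\qquad∎$$

**Lemma 8 (Width of the multiplier sets)**

*(i) If $0<\varepsilon\le1$ and $0<\tau\le(8m\log(e/\varepsilon))^{-1/2}$, then $w(U_\tau)\ge\tau\big((1-\varepsilon)\sqrt m-3\big)$.*

*(ii) If $2\le k\le m/100$ and $\tau=1/(e\sqrt k)$, then $w(U_\tau)\gtrsim\sqrt{\log(m/k)}$.*

**Proof.** We work in the coordinates $2,\dots,m$, with $\xi\in\mathbb R^{m-1}$ standard.

(i) We may assume $m>9$, because $0\in U_\tau$. Put $t:=\sqrt{2\log(e/\varepsilon)}$. Project each coordinate of $\xi$ onto $[-t,t]$, subtract the average of the resulting coordinates, and call the result $x$. Then $\|x\|\le\|\xi\|$ and $\|x\|_\infty\le2t$. So $\nu:=\tau x/\max\{\|\xi\|,\sqrt m\}$ belongs to $U_\tau$. Since $\xi^\top x\le\|\xi\|^2$,

$$\xi^\top\nu\ge\frac{\tau}{\sqrt m}\Big(\xi^\top x-(\|\xi\|^2-m)_+\Big).$$

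Integration by parts gives $\mathbb E\,\xi^\top x=(m-2)\,\gamma([-t,t])\ge(m-2)(1-\varepsilon)$. Also, $\mathbb E(\|\xi\|^2-m)_+\le\frac12\sqrt{2(m-1)}\le\sqrt m$. The claim follows.

(ii) Choose $r:=\lceil2k\rceil$ disjoint blocks of $\lfloor(m-1)/r\rfloor\ge m/(4k)$ coordinates each. Let $\chi$ be the indicator vector of the positions of the block maxima of $\xi$. Then $\nu:=\frac12\big(\chi/r-1_{m-1}/(m-1)\big)$ lies in $U$, and $\|\nu\|\le1/(2\sqrt r)\le\tau$. Moreover, $\mathbb E\,\xi^\top\nu$ is half the expected maximum of a block, which is $\gtrsim\sqrt{\log(m/k)}$. ∎

Let $k_N\ge2$ be the real solution of $k^k=N^2$. The increasing function $k\mapsto\sqrt kN^{-1/k}$ equals $1$ at $k_N$, and $k_N\sim2\log N/\log\log N$ as $N\to\infty$. From (1) we also have

$$(1-t)^{3/2}\sqrt{\log(e/t)}\le\varphi(t)\le\sqrt{\log(e/t)},\qquad\varphi(1-\varepsilon)\asymp\frac{\varepsilon}{\sqrt{\log(e/\varepsilon)}}\quad(0<\varepsilon\le\tfrac12).\tag{5}$$

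**Theorem 9 (Lower bound for the radius: Gaussian objectives)** *For each $0<\eta<1$ there is $a_\eta>0$ such that, for all $m\ge1$, $N\ge2$ and $X\in\mathcal P_N$, a standard matrix $C$ with $m$ rows satisfies*

$$\mathbb P\big(\delta(X,C)\ge a_\eta\Phi(m,N)\big)\ge1-\eta.$$

**Proof.** Theorem 5 covers $m=1$, so let $m\ge2$. Suppose that $\beta>0$ and $\mathbb P(\delta(X,C)\le\beta)\ge\eta$. It suffices to show that $\beta\gtrsim_\eta\Phi(m,N)$.

*Step 1: choice of a vertex.* Put

$$A_v:=\{x\in K_v:\mathbb P(\kappa(v)\le\beta\mid g=x)\ge\eta/2\}.$$

By (2), $\eta\le\sum_v\gamma(A_v)+\eta/2$. Hence some vertex $v$ satisfies

$$\gamma(A_v)\ge\frac\eta4\Big(\gamma(K_v)+\frac1N\Big).\tag{6}$$

Fix this vertex. Let $z,\Sigma,\sigma$ be as in Section 3, with $g_0=0$. From now on, $y$ and $\psi$ are those of Lemma 7 for $K=K_v$ and $A=A_v$. Put

$$t:=\|z\|/\sqrt m,\qquad\tau_*:=2\beta/\sqrt m,\qquad\Lambda:=\max\{\log(\sigma/\tau_*),0\}.$$

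By (6), $\mathbb P(\kappa(v)\le\beta\mid g\in K)\ge\eta^2/8$. Proposition 4, with $R=0$ and $\theta=\eta^2/25$, therefore gives $\sigma/\tau_*\lesssim_\eta m^3(1+t)^3$. Consequently,

$$\Lambda\le3\log m+3t+O_\eta(1).\tag{7}$$

Inequality (6) also gives $\mathbb E(y-z)(y-z)^\top\preceq(4/\eta)\Sigma$. So the covariance matrix of $y$ is at most $(4/\eta)\Sigma$, and $\|\mathbb Ey-z\|^2\le4/\eta$. It follows that $y_\sigma$ has $m$ covariance eigenvalues at most $5\sigma^2/\eta$. As $\sigma\le1$, we also get $\|\mathbb Ey_\sigma\|^2\ge mt^2/4-2/\eta$. By (3),

$$\operatorname{Ent}(y_\sigma)\ge mt^2/8+m\log(1/\sigma)-O_\eta(m).\tag{8}$$

*Step 2: a lower bound for $\psi$.* Fix $x\in A$ and $\tau>0$, and condition on $g=x$. Let $S$ be the set of unit vectors of $D(X,v)$, and let $\zeta$ be an independent standard scalar. The event $\{\kappa(v)\le\beta,\ \zeta\le0\}$ has probability at least $\eta/4$. On it, Lemma 2 gives

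$$\min_{d\in S}\max_{\nu\in U_\tau}\{x^\top d+\nu^\top Hd+\|\nu\|\zeta\}\le2\beta.$$

For $d\in S$ and $\nu\in U_\tau$ we have

$$(x+\|\nu\|h)^\top d\ge-\operatorname{dist}(x+\|\nu\|h,K)\ge-\operatorname{dist}(x+\tau h,K).$$

Thus (G2) shows that $\mathbb P(Y\le2\beta)\ge\eta/4$, where

$$Y:=\max_{\nu\in U_\tau}\xi^\top\nu-\operatorname{dist}(x+\tau h,K).$$

The variable $Y$ is $\sqrt2\tau$-Lipschitz in $(\xi,h)$. By (G1), $\mathbb EY\le2\beta+L\tau$ with $L:=2\sqrt{\log(4/\eta)}$. Averaging over $x\in A$ and using Jensen's inequality, we obtain

$$w(U_\tau)\le2\beta+\tau\big(\sqrt{\psi(\tau)}+L\big)\qquad\text{for all }\tau>0.\tag{9}$$

*Step 3: small $\beta$.* Suppose that $\beta\le\beta_0:=1/(28\sqrt{\log(28e)})$. Write $\beta=\varepsilon/\sqrt{\log(e/\varepsilon)}$ with $0<\varepsilon\le1/28$, and put

$$k:=(1-14\varepsilon)m\in[m/2,m],\qquad\tau_0:=(8m\log(e/\varepsilon))^{-1/2}.$$

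Then $\varphi(k/m)\lesssim\beta$ by (5), and $\tau_*/\tau_0\le6\varepsilon$. Use (9) and Lemma 8(i) for $\tau\le\tau_0$, and the monotonicity of $\psi$ for $\tau>\tau_0$. This gives

$$\sqrt{\psi(\tau)/m}\ge1-7\varepsilon-\frac{L+3}{\sqrt m}-\frac{\tau_*}{\tau}\qquad\text{for all }\tau>0.$$

Now $s^2\ge2s-1$ for all real $s$, and $\psi/(1+\tau^2)^2\ge\min\{\psi,m\}-2m\tau^2$. Hence

$$\frac{\psi(\tau)}{(1+\tau^2)^2}\ge k-(2L+6)\sqrt m-\frac{2m\tau_*}{\tau}-2m\tau^2.$$

Take $s=\sigma$ in (4). If $\Lambda>0$, integration over $[\tau_*,\sigma]$ shows that the integral in (4) is at least $(k-(2L+6)\sqrt m)\Lambda-3m$. The same bound is trivial if $\Lambda=0$. Together with (6) and (8), this yields

$$\log\frac{4N}{\eta}\ge\Big[k\Lambda+m\log\frac1\sigma\Big]+\Big[\frac{mt^2}8-(2L+6)\sqrt m\,\Lambda\Big]-O_\eta(m).$$

The first bracket is at least $k\log(1/\tau_*)$, since $\sigma\le1$ and $k\le m$. The second is at least $-O_\eta(m)$, by (7). As $k\ge m/2$, we conclude that $\tau_*\gtrsim_\eta N^{-1/k}$. Therefore

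$$\beta\gtrsim_\eta\sqrt kN^{-1/k}+\varphi(k/m)\ge\Phi(m,N).$$

*Step 4: large $\beta$.* Suppose that $\beta>\beta_0$. If $k_N\ge m/100$, the choice $k=\min\{k_N,m\}$ gives $\Phi(m,N)\lesssim1\lesssim\beta$.

Otherwise put $\tau:=1/(e\sqrt{k_N})$. The last claim of Lemma 7 and (6) give

$$\psi(\tau)\le\frac{k_N\log k_N+2\log(4/\eta)}{1+\log k_N}\le k_N+2\log(4/\eta).$$

By (5), Lemma 8(ii) and (9),

$$\Phi(m,N)\le1+\varphi(k_N/m)\lesssim w(U_\tau)\le2\beta+O_\eta(1)\lesssim_\eta\beta.\qquad∎$$

## 5 Least robust polytopes and the number of objectives

The matching examples are polytopes inscribed in a sphere of suitable dimension. For an $m\times(k+1)$ matrix $C$, define

$$r(C):=\sup_{\|u\|=1}\min\{M(d):\|d\|=1,\ u^\top d\ge0\}.$$

Taking $u$ with $c_1\in\mathbb R_+u$ shows that $r(C)\ge0$. Since one of $d$ and $-d$ is always admissible,

$$r(C)\le\min_{\|d\|=1}\|Cd\|_\infty.\tag{10}$$

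**Proposition 10 (A deterministic upper bound)** *For all integers $k\ge1$ and $N\ge2$, there is $X_{k,N}\in\mathcal P_N$ in $\mathbb R^{k+1}$ such that, for every $m\times(k+1)$ matrix $C$,*

$$\delta(X_{k,N},C)\le r(C)+24N^{-1/k}\max_i\|c_i\|.$$

*If $k=m$, then $r(C)=0$.*

**Proof.** Put $\theta:=12N^{-1/k}$. If $\theta\ge1/2$, any segment will do. Otherwise, let $X_{k,N}$ be the convex hull of a maximal $\theta$-separated subset of the unit sphere. Comparing volumes in the shell with radii $1\pm\theta/2$ bounds the number of vertices by

$$2(k+1)(1+2/\theta)^k\le(12/\theta)^k=N.$$

Let $v$ be a vertex. If $y\in K_v$ is a unit vector, then $v$ is a vertex nearest to $-y$, so $\|y+v\|\le\theta$. Choose a unit vector $d_0$ with $v^\top d_0\le0$ and $M(d_0)\le r(C)$. Put $d:=d_0-2\theta v$, so that $1\le\|d\|\le2$. Every such $y$ satisfies $y^\top d\ge-v^\top d-\theta\|d\|\ge0$. By duality of closed convex cones, $d\in D(X_{k,N},v)$. Hence

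$$\kappa(v)\le M(d)/\|d\|\le r(C)+2\theta\max_i\|c_i\|.$$

For $k=m$, the kernel of $C$ is nontrivial and (10) applies. ∎

**Proposition 11 (Expected value of $r$)** *Let $k$ be an integer with $1\le k\le m-\sqrt m$, and let $C$ be a standard $m\times(k+1)$ matrix. Then $\mathbb E\,r(C)\lesssim\varphi(k/m)$.*

**Proof.** Put $j:=m-k$, and let $\varepsilon_0>0$ be a sufficiently small absolute constant.

*Case 1: $j\ge\varepsilon_0m$.* By (5), we need the bound $\sqrt{\log(em/k)}$. If $k<\log m$, it follows from (10) with a fixed $d$. Otherwise we use an argument of Gluskin [10].

Fix $C$, and put $R:=\max_i\|c_i\|$ and $t:=\sqrt{2\log(2m/k)}$. By Šidák's inequality [20], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So

$$\gamma\{x:\|Cx\|_\infty\le tR\}\ge(1-k/(2m))^m\ge e^{-k}.$$

Chernoff's bound gives $\gamma\{x:\|x\|\le\sqrt{k+1}/5\}\le(\sqrt e/5)^{k+1}<e^{-k}$. Some point therefore lies in the first set and outside the second, and (10) gives $r(C)\le5tR/\sqrt k$. Finally, $\mathbb ER\lesssim\sqrt k$.

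*Case 2: $\sqrt m\le j<\varepsilon_0m$.* Put $q:=\lfloor\sqrt{m/j}\rfloor$. Then $q$ is large, $2q\le j$ and $jq\le m/q$.

Let $V\subset\mathbb R^m$ be spanned by the eigenvectors of $CC^\top$ for its $2j$ smallest eigenvalues. This subspace is uniformly distributed. Almost surely it contains $\ker C^\top$, which has dimension $j-1$. Adding independent standard columns to make $C$ square can only increase the eigenvalues of $CC^\top$. So (G3) gives

$$\|C^\top x\|\lesssim\frac{j}{\sqrt m}\|x\|\qquad\text{for all }x\in V,\tag{11}$$

except with probability exponentially small in $m$. We claim that, with an exception of the same kind, all $\pi^1,\dots,\pi^q\in\Delta_m$ whose differences lie in $V$ satisfy

$$\min_{l\ne l'}\|\pi^l-\pi^{l'}\|\lesssim(m\log q)^{-1/2}.\tag{12}$$

To prove the claim, represent $V$ as the range of a standard $m\times2j$ matrix $G$. For $x=(x_1,\dots,x_q)$ with $x_l\in\mathbb R^{2j}$ and $x_1=0$, put

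$$\|x\|_*:=\max_l\|x_l\|,\qquad T(x):=\frac1m\sum_{i=1}^m\max_l(Gx_l)_i.$$

Then $\mathbb ET(x)=w(\{x_1,\dots,x_q\})\ge\|x\|_*/\sqrt{2\pi}$. If $\|x\|_*\le1$, then $T(x)$ is $m^{-1/2}$-Lipschitz in $G$. So $T(x)\ge\mathbb ET(x)-0.1$, except with probability at most $e^{-m/200}$.

The unit ball of $\|\cdot\|_*$ has a $1/(50\sqrt q)$-net of size at most $(150\sqrt q)^{2m/q}\le e^{m/400}$. Moreover, $\|G\|\le3\sqrt m$ except with probability at most $e^{-m/2}$. When this norm bound holds, $T-\mathbb ET$ is $4\sqrt q$-Lipschitz for $\|\cdot\|_*$. A union bound and homogeneity now give, outside an exponentially unlikely event,

$$T(x)\ge\mathbb ET(x)-0.18\|x\|_*\ge\tfrac12\mathbb ET(x)\gtrsim\sqrt{\log q}\,\min_{l\ne l'}\|x_l-x_{l'}\|\qquad\text{for all }x.$$

If $\pi^1-\pi^l=Gx_l$, then $(Gx_l)_i\le\pi^1_i$, so $T(x)\le1/m$. With $\|G\|\le3\sqrt m$, this proves (12).

Assume now (11) and (12), and let $0<r<r(C)$. Comparing support functions shows that $r\mathbb B_{k+1}\subseteq C^\top\Delta_m-\mathbb R_+u$ for some unit vector $u$. The space $C^\top V$ has dimension $j+1$, so it contains orthonormal vectors $f_1,\dots,f_{2q}$. After relabeling, write

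$$C^\top\mu^l=rf_l+t_lu,\qquad\mu^l\in\Delta_m,\qquad t_1\le\dots\le t_{2q}.$$

For each $l\le q$, a suitable convex combination $\pi^l$ of $\mu^l$ and $\mu^{q+l}$ satisfies $C^\top\pi^l=rf_l'+t_qu$, with $f_l'\in[f_l,f_{q+l}]$. The vectors $f_l'$ are orthogonal and have norm at least $1/\sqrt2$. Hence $\|C^\top(\pi^l-\pi^{l'})\|\ge r$ for $l\ne l'$. Also $\pi^l-\pi^{l'}\in V$, because its image lies in $C^\top V$ and $\ker C^\top\subseteq V$. By (11), (12) and (5),

$$r\lesssim\frac{j}{m\sqrt{\log q}}\asymp\varphi(k/m).$$

Finally, (10) gives $\mathbb E\,r(C)^2\le m$. By the Cauchy–Schwarz inequality, the exceptional events contribute $O(1/m)$ to $\mathbb E\,r(C)$. This suffices, as $\varphi(k/m)\ge(j/m)^{3/2}\ge1/m$. ∎

**Theorem 12 (Exact order of the least expected radius)** *For all $m\ge1$ and $N\ge2$, with $C$ standard,*

$$\rho(m,N):=\inf_{X\in\mathcal P_N}\mathbb E\,\delta(X,C)\asymp\Phi(m,N).$$

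*This order is attained by a polytope of dimension at most $m+1$.*

**Proof.** The lower bound follows from Theorem 9 with $\eta=1/2$. For the upper bound, let $k=(1-\varepsilon)m$ attain the minimum in (1).

Suppose first that $m-k\ge\sqrt m$, and put $k':=\lfloor k\rfloor$. Since $k'\ge k/2$ and $m-k'\le2(m-k)$, we have $\varphi(k'/m)\lesssim\varphi(k/m)$. Distinguishing $k\ge\log m$ from $k<\log m$ also shows that $\sqrt{\log m}\lesssim\sqrt k+\varphi(k/m)$. Propositions 10 and 11 give

$$\mathbb E\,\delta(X_{k',N},C)\lesssim\varphi(k/m)+N^{-1/k}\big(\sqrt k+\sqrt{\log m}\big)\lesssim\Phi(m,N).$$

Suppose now that $m-k<\sqrt m$, so that $\varepsilon\le\min\{m^{-1/2},1-1/m\}\le2/3$. Proposition 10 gives $\mathbb E\,\delta(X_{m,N},C)\lesssim b:=\sqrt mN^{-1/m}$. If $\varepsilon=0$ or $b\le\varepsilon^{3/2}$, then $b\le\Phi(m,N)$ by (1) and (5). Otherwise,

$$N^{-1/k}\ge N^{-1/m}(b/\sqrt m)^{3\varepsilon}\ge N^{-1/m}\varepsilon^{9\varepsilon/2}m^{-3\varepsilon/2}\gtrsim N^{-1/m},$$

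and again $b\lesssim\Phi(m,N)$. ∎

**Corollary 13 (Explicit orders and the threshold)** *Let $0<\alpha<1$.*

*(i) If $N\ge(m\log^32m)^{m/2}$, then $\rho(m,N)\asymp\sqrt m\,N^{-1/m}$.*

*(ii) If $m\le(1-\alpha)k_N$, then $\rho(m,N)\lesssim k_N^{-\alpha/2}$, which tends to $0$ as $N\to\infty$.*

*(iii) If $m\ge(1+\alpha)k_N$, then $\rho(m,N)\asymp_\alpha\sqrt{\log(em/k_N)}\ge1$.*

**Proof.** Put $b:=\sqrt mN^{-1/m}$, so that $\Phi(m,N)\le b$.

(i) The assumption means that $b\le(\log2m)^{-3/2}$. Let $k=(1-\varepsilon)m\in[1,m]$. If $\varepsilon\ge b^{2/3}/4$, then $\varphi(k/m)\ge b/8$. Otherwise $\varepsilon<1/2$, and both $\varepsilon\log m$ and $\varepsilon\log(1/b)$ are bounded above by absolute constants. Then $N^{-1/k}\ge N^{-1/m}(b/\sqrt m)^{2\varepsilon}\gtrsim N^{-1/m}$.

(ii) Here $b=\sqrt m\,k_N^{-k_N/(2m)}\le k_N^{-\alpha/2}$.

(iii) The choice $k=k_N$ gives the upper bound. If $k\le k_N$, then (5) gives $\varphi(k/m)\gtrsim_\alpha\sqrt{\log(em/k_N)}$. If $k>k_N$, then $\sqrt kN^{-1/k}\ge\sqrt{k/k_N}\ge1$, and

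$$\sqrt{\log(em/k_N)}\le\sqrt{k/k_N}+\sqrt{\log(em/k)}\lesssim\sqrt{k/k_N}+\varphi(k/m).\qquad∎$$

**Example 14** Let $X$ be the convex hull of a subset of $\{0,1\}^n$ with at least two points, and take $N=2^n$. Then $k_N\sim(2\log2)\,n/\log n$. For large $n$, any $m\ge1.4\,n/\log n$ standard Gaussian objectives give, with probability at least $0.99$, a radius bounded below by an absolute positive constant. In comparison, one Gaussian objective $c$ on the cube gives the radius $\min_j|c_j|$, of order $1/n$. For small $m$, the results of [7] exploit the 0/1 structure and can be much stronger on this class than a bound valid for all of $\mathcal P_N$.

## 6 Conclusions and further research

For standard Gaussian linear objectives under ball uncertainty, the least expected radius over polytopes with at most $N$ vertices is given, up to absolute constants, by formula (1). Dimensions above $m+1$ do not lower it by more than a constant factor. For fixed $m$ its order is $N^{-1/m}$, and a radius independent of $N$ is guaranteed once the number of objectives exceeds the threshold $2\log N/\log\log N$ by a fixed proportion.

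We have not determined the optimal dependence on $\omega$, $\eta$ and $m$ in Theorem 5. It would also be of interest to find the analogue of (1) for 0/1 polytopes, for polytopes with a given number of facets, and for piecewise linear convex objectives.
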